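\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title[Sensor placement with a bounded observability index]{Sensor placement with structural observability index at most $\ell$: a short proof of NP-completeness for every fixed $\ell\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note concerns the problem of attaching as few dedicated sensors as possible to a structured linear discrete-time system so that its structural observability index is at most $\ell$.

\noindent (i) We give a short proof, from the rank definition of the index, of the theorem stated by Dey, Balachandran and Chatterjee that the problem is NP-complete for every fixed $\ell\ge3$. One gadget, a directed path on $2\ell$ vertices, serves all these $\ell$, and the reduction is verified by counting. The hard instances are acyclic apart from self-loops, which may be absent or present at every state.

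\noindent (ii) The same construction shows that, unless $\mathrm P=\mathrm{NP}$, the problem has no polynomial time approximation scheme for any fixed $\ell\ge3$.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Measurements of a large network are most useful when they reveal its state after only a few samples. The number of samples needed is the observability index. When the interconnections are known but their strengths are not, one works with its generic value, the structural observability index. More sensors can lower the index, and this trade-off leads to the following question.

\begin{quote}
\textit{Minimal Sensor Placement Problem:} Given the zero pattern of the state matrix, find a smallest set of states whose measurement, by one sensor each, makes the structural observability index at most $\ell$.
\end{quote}

The main theorem of Dey, Balachandran and Chatterjee \cite[Theorem 4.3]{DBC17} states that this problem is NP-complete for each fixed $\ell\ge 3$. We obtain the following.

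\begin{itemize}[label=$\circ$,leftmargin=*]
\item We prove this theorem, including membership in NP, by one argument for all $\ell\ge3$. Hardness holds on acyclic digraphs, and also when a self-loop is added at every state.
\item We deduce that there is an $\varepsilon>0$ such that, for each fixed $\ell\ge3$, the optimum cannot be approximated within a factor $1+\varepsilon$ in polynomial time unless $\mathrm P=\mathrm{NP}$.
\end{itemize}

The idea is as follows. A path of $2\ell$ states with no outgoing edges needs two sensors, and two sensors have no sample to spare. With a third sensor the path can be cut into three pieces of at most $\ell-1$ states, because
\[
2\ell\le 3(\ell-1)\quad\Longleftrightarrow\quad \ell\ge3 .
\]
Each piece can then carry one additional state. Thus one extra sensor buys three states, just as one set buys three elements in a covering problem.

Earlier proofs are discussed in \S\ref{s:related}. The definitions and two elementary lemmas are in \S\ref{s:prelim}, the theorem is proved in \S\ref{s:main}, and \S\ref{s:conclusion} lists what remains.

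\section{Related work}\label{s:related}

Pequito, Preciado, Barab\'asi and Pappas \cite{PPBP17} proposed a description of the structural index by spanning families of cacti of bounded size, and used it to argue that the placement problem is NP-hard. The proof in \cite{DBC17} combines that description with the NP-completeness of the Bounded Component Spanning Forest problem.\footnote{An earlier arXiv version of \cite{DBC17} also reports a 2014 reduction from set cover, for the problem stated with $\ell$ as part of the input.} The cactus condition is sufficient, but Zhang et al.\ showed that it is not necessary, even with a self-loop at every state; see the account in \cite[\S I and Remark 6]{HCZ26}. This leaves a gap in the proof in \cite{DBC17}, which Remark~\ref{r:gap} illustrates.

The closest work is that of Han, Cheng and Zhang \cite{HCZ26}, in the dual language of inputs. They prove NP-hardness for every fixed $\ell\ge3$ directly from the rank condition, on digraphs that are acyclic apart from a self-loop at every state. They also treat bounds proportional to the dimension, which we do not. We compare with their construction as displayed in \cite[Example 3]{HCZ26}, where $\ell=4$. It starts from exact cover by triples, gives each triple a private chain with a forced input, and selects a triple by one more input. That single input has to control all three element states. This is arranged through distinct self-loop weights, and checked by a Vandermonde determinant modulo the private states. Since the input has only $\ell-1$ steps left for the elements, this device by itself needs $\ell\ge4$.

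We share with \cite{HCZ26} the outline of private chains, forced sensors and one extra sensor per selected set. The simplification comes from doubling the chain, so that the three elements are read by three \emph{different} sensors. The witness is then a disjoint union of shift registers. No self-loops, distinct weights, quotient spaces or determinant evaluations enter the reduction, and $\ell=3$ is treated like every other value.

The remaining ingredients are classical. Gadgets that can be partitioned in two ways are the local replacement method of \cite[\S3.2.2]{GJ79}, used for graph factor problems in \cite{KH83}. Lemma~\ref{l:paths} is the basic property of Lin's stems \cite{Lin74}, and a special case of the valid direction of the cactus condition. The certificate for membership in NP is the usual grid argument for nonzero polynomials \cite{Sch80}.

\section{Preliminaries}\label{s:prelim}

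We write $[r]=\{1,\dots,r\}$. A pattern $A\in\{0,\ast\}^{d\times d}$ defines a digraph $G(A)$ on the states $\mathcal A=\{x_1,\dots,x_d\}$, with an edge $x_j\to x_i$ exactly when $A_{ij}=\ast$. Every digraph arises in this way. A \emph{realization} of $A$ is a real matrix $\bar A$ that vanishes wherever $A$ does. The coordinate vector of a state $v$ is denoted by $e_v$.

\subsection{Structural observability index}
Consider the system $x(t+1)=\bar Ax(t)$ with one sensor at each state of a set $J\subset\mathcal A$, and let $I_J$ be the corresponding output pattern. The first $\ell$ samples are given by the $\ell\abs J\times d$ matrix $O_\ell(\bar A,J)$ with rows
\[
e_v^\top\bar A^{\,t},\qquad v\in J,\quad 0\le t<\ell .
\]
The \emph{structural observability index} $\mu(A,I_J)$ is the least $\ell$ for which $O_\ell(\bar A,J)$ has rank $d$ for some realization $\bar A$, and is $+\infty$ if there is no such $\ell$.\footnote{Nonzero sensor gains only rescale rows, so we take them to be $1$. Requiring the starred entries of $\bar A$ to be nonzero gives the same index, since rank $d$ survives small perturbations. The definition therefore agrees with the one in \cite{DBC17}.} With $\ell$ fixed, call $J$ \emph{feasible} if $\mu(A,I_J)\le\ell$, that is, if some $O_\ell(\bar A,J)$ has rank $d$.

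\subsection{A sufficient condition and a necessary condition}

\begin{lemma}\label{l:paths}
If $\mathcal A$ is partitioned into directed paths of $G(A)$ with at most $\ell$ vertices each, then the set $J$ of their last vertices is feasible.
\end{lemma}

\begin{proof}
Give weight $1$ to the edges of the paths and weight $0$ to all other edges. Every state $w$ lies $t<\ell$ steps before the last vertex $v$ of its path, and then $e_v^\top\bar A^{\,t}=e_w^\top$. So all $d$ coordinate vectors occur as rows of $O_\ell(\bar A,J)$.
\end{proof}

Call $W\subset\mathcal A$ \emph{closed} if no edge of $G(A)$ goes from $W$ to $\mathcal A\setminus W$.

\begin{lemma}\label{l:closed}
If $J$ is feasible and $W$ is closed, then $\abs W\le\ell\,\abs{J\cap W}$.
\end{lemma}

\begin{proof}
Choose $\bar A$ such that the columns of $O_\ell(\bar A,J)$ are independent. As $W$ is closed, $\bar A$ maps the span of $\{e_w: w\in W\}$ into itself, so $e_v^\top\bar A^{\,t}e_w=0$ for $v\notin W$ and $w\in W$. Hence the $\abs W$ independent columns indexed by $W$ vanish outside the $\ell\,\abs{J\cap W}$ rows that belong to sensors in $W$.
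\end{proof}

\section{Minimal sensor placement problem}\label{s:main}

Fix $\ell$. In the notation of \cite{DBC17}, the problem is
\begin{equation}\label{P}
\text{minimize } \abs J\quad\text{over } J\subset\mathcal A\quad\text{subject to } \mu(A,I_J)\le\ell .
\tag{$\mathcal P_1'$}
\end{equation}
Its decision version reads as follows.

\smallskip
\noindent\textit{Instance: A pattern $A\in\{0,\ast\}^{d\times d}$ with $d\ge\ell$, and a positive integer $K\le d$.}\\
\textit{Question: Is there a feasible set of at most $K$ states?}
\smallskip

We reduce from set cover with sets of size at most three. This problem is NP-complete, since it contains Exact Cover by $3$-Sets \cite[Problems SP2 and SP5]{GJ79}.

\smallskip
\noindent\textit{Instance: Sets $S_1,\dots,S_m$ with at most three elements each and with union $U$, and a positive integer $q\le m$.}\\
\textit{Question: Is there a cover of size at most $q$, where a cover is a set $T\subset[m]$ with $\bigcup_{i\in T}S_i=U$?}

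\begin{theorem}\label{t:main}
For every fixed $\ell\ge3$, the decision version of \eqref{P} is NP-complete. It remains so when $G(A)$ is acyclic, and also when $G(A)$ is an acyclic digraph with a self-loop added at every state.
\end{theorem}

\begin{proof}
\emph{Membership in NP.} If $J$ is feasible, some $d\times d$ minor of $O_\ell(\bar A,J)$ is a nonzero polynomial, of degree less than $d\ell$, in the starred entries. Such a polynomial is nonzero at some point with all coordinates in $[d\ell]$, by induction on the number of variables. The set $J$ and this point form a certificate. To check it, one computes the integer matrix $O_\ell(\bar A,J)$ and its rank, which takes polynomial time \cite{Edm67}.

\smallskip
\emph{Construction.} Given $S_1,\dots,S_m$, take one state for each $u\in U$, and for each $i\in[m]$ a directed path $P_i$ on $2\ell$ new states. Divide $P_i$ into three consecutive \emph{segments} with $\ell-1$, $\ell-1$ and $2$ vertices. Since $\ell\ge3$, each segment has at most $\ell-1$ vertices. From each $u\in S_i$ draw an edge to the first vertex of a segment of $P_i$, using different segments for different elements of $S_i$. This digraph is acyclic. Add self-loops at any states whatever, and let the result be $G(A)$. We claim that
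\begin{equation}\label{e:opt}
\min\{\abs J: J\text{ is feasible}\}=2m+\min\{\abs T: T\text{ is a cover}\}.
\end{equation}
The construction takes polynomial time, so \eqref{e:opt} proves the theorem with $K=2m+q$.

\smallskip
\emph{From a cover $T$ to sensors.} Cut $P_i$ into its two halves if $i\notin T$, and into its three segments if $i\in T$. For each $u\in U$, choose one $i\in T$ with $u\in S_i$, and put $u$ in front of the segment of $P_i$ to which it points. Each segment receives at most one element. The states are now partitioned into $2m+\abs T$ paths with at most $\ell$ vertices each, and Lemma~\ref{l:paths} gives a feasible set of that size.

\smallskip
\emph{From a feasible set $J$ to a cover.} Each $P_i$ is closed, so it contains at least two sensors by Lemma~\ref{l:closed}. Put into $T$ every $i$ for which $P_i$ contains more than two sensors, and also, for each $u\in J\cap U$, one index $i$ with $u\in S_i$. Then $\abs T\le\abs J-2m$. Suppose that some $u\in U$ is not covered by $T$. Then $u\notin J$, and each of the paths to which $u$ points contains exactly two sensors. If there are $r$ such paths, they form with $u$ a closed set that has $2\ell r+1$ states and $2r$ sensors. This contradicts Lemma~\ref{l:closed}. Hence $T$ is a cover, and \eqref{e:opt} follows.
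\end{proof}

Figure~\ref{f:gadget} shows the two ways of cutting a path. The problem $(\mathcal P_1)$ of \cite{DBC17}, in which $J$ must lie in a prescribed set $F\subset\mathcal A$, is NP-complete for every fixed $\ell\ge3$ as well: it has the same certificates, and it contains the case $F=\mathcal A$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,minimum size=3mm,inner sep=0pt}]
\foreach \n/\col in {1/white,2/white,3/black,4/white,5/white,6/black}
  \node[v,fill=\col] (a\n) at (0.85*\n,0) {};
\foreach \n/\nn in {1/2,2/3,4/5,5/6} \draw[->,thick] (a\n)--(a\nn);
\draw[->,dotted] (a3)--(a4);
\foreach \n/\lab in {1/u,3/u',5/u''}
  {\node (p\n) at (0.85*\n,1) {$\lab$}; \draw[->,dotted] (p\n)--(a\n);}
\node at (3,-0.6) {(a) $i\notin T$};
\begin{scope}[xshift=6cm]
\foreach \n/\col in {1/white,2/black,3/white,4/black,5/white,6/black}
  \node[v,fill=\col] (b\n) at (0.85*\n,0) {};
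\foreach \n/\nn in {1/2,3/4,5/6} \draw[->,thick] (b\n)--(b\nn);
\foreach \n/\nn in {2/3,4/5} \draw[->,dotted] (b\n)--(b\nn);
\foreach \n/\lab in {1/u,3/u',5/u''}
  {\node (q\n) at (0.85*\n,1) {$\lab$}; \draw[->,thick] (q\n)--(b\n);}
\node at (3,-0.6) {(b) $i\in T$};
\end{scope}
\end{tikzpicture}
\caption{The path $P_i$ for $\ell=3$ and $S_i=\{u,u',u''\}$. Filled vertices carry sensors. Solid edges have weight $1$ and dotted edges have weight $0$.}
\label{f:gadget}
\end{figure}

Since \eqref{e:opt} is an exact formula, it also transfers hardness of approximation.

\begin{corollary}\label{c:apx}
Suppose that $\mathrm P\ne\mathrm{NP}$. There is an $\varepsilon>0$ such that, for every fixed $\ell\ge3$, no polynomial time algorithm always finds a feasible set for \eqref{P} of size at most $1+\varepsilon$ times the optimum.
\end{corollary}

\begin{proof}
By \cite{AK00}, there is a $\delta>0$ such that minimum vertex cover in graphs of maximum degree at most three has no polynomial time $(1+\delta)$-approximation. Take such a graph, without isolated vertices, on the vertex set $[m]$, and let $S_i$ be the set of edges at $i$. Covers are then vertex covers. Their minimum size $\tau$ satisfies $m\le4\tau$, because every vertex lies in a minimum cover or is adjacent to it. From a feasible $J$ with $\abs J\le(1+\varepsilon)(2m+\tau)$, the last step of the preceding proof produces in polynomial time a cover of size at most
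\[
\abs J-2m\le\tau+\varepsilon(2m+\tau)\le(1+9\varepsilon)\tau .
\]
So $\varepsilon=\delta/9$ has the required property.
\end{proof}

\begin{remark}\label{r:gap}
The reduction in \cite{DBC17} makes every edge of an undirected graph bidirectional and adds all self-loops. It asserts that $K$ sensors suffice exactly when the graph splits into at most $K$ connected parts of size at most $\ell$. This fails already for $\ell=3$ and $K=2$. Take the path $x_1x_2x_3x_4x_5$ with a leaf $x_6$ attached to $x_3$. A connected triple containing $x_6$ contains $x_3$ and one of $x_2,x_4$, so the other three vertices are disconnected. However, consider the realization
\[
(x_1,\dots,x_6)\mapsto(x_1,\;x_1+x_3,\;x_6,\;x_3+x_5,\;0,\;0).
\]
A sensor at $x_2$ reads $x_2$, $x_1+x_3$, $x_1+x_6$, and a sensor at $x_4$ reads $x_4$, $x_3+x_5$, $x_6$. These six values determine the state.

Beyond the theorem, \cite[Remark 4.4]{DBC17} infers from that reduction that the problem stays hard on bidirectional digraphs with all self-loops. The example invalidates that inference, and we make no claim about this subclass.
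\end{remark}

\section{Concluding remarks}\label{s:conclusion}

\begin{itemize}[label=$\circ$,leftmargin=*]
\item The NP-completeness of minimal sensor placement for each fixed $\ell\ge3$ needs no graph-theoretic characterization of the index. One sufficient condition and one necessary condition are enough, because they give the same optimum on the instances constructed here.
\item The hypothesis $\ell\ge3$ is used once, to fit $2\ell$ states into three segments of at most $\ell-1$ states. For $\ell\le2$ the problem is solvable in polynomial time \cite{DBC17,HCZ26}.
\end{itemize}

Transposing $A$ gives the corresponding statements for dedicated actuators and the structural controllability index. Two questions left open here are the complexity on bidirectional digraphs and the best approximation ratio for a given $\ell$.

\end{document}
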